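# The Depth Cost of Homogeneous Neural Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Gaussian kernel is among the best performing neural kernels, yet no activation is known to generate it on inputs of varying norm. We ask how well it can be generated by any fully-connected network, with an arbitrary activation in each of $L$ layers. On every spherical shell, the least uniform error of the Neural Network Gaussian Process (NNGP) kernel is $L^{-1}(\log L)^{-3+o(1)}$. Thus no finite network generates this kernel, but deep networks converge to it. The rate is $1/L$, up to logarithmic factors, for every homogeneous dual kernel with exponentially decaying Taylor coefficients, apart from two degenerate cases. In contrast, one layer generates each of these kernels exactly on the unit sphere. For the kernel of a single RMS normalization layer we also find the leading constant: the least error is $(1+o(1))\log^2L/(24L)$, and a stack of scaled tanh layers attains it.

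## 1 Introduction

An infinitely wide network is described by its NNGP kernel [8] and its Neural Tangent Kernel (NTK) [9]. Both are computed layer by layer from the dual kernel of the activation. One can therefore skip the activation and design the dual kernel directly. A successful example is the normalized Gaussian kernel of Shankar et al. [2],

$$K_G(x,y)=\|x\|_2\|y\|_2\exp\Big(\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}-1\Big).$$

Han et al. [1] derived a formal NTK for $K_G$ and found that it performed best in their comparison of activations. They also gave a fast subspace embedding for homogeneous dual kernels whose Taylor series converge rapidly, with $K_G$ as the main example.

It has been unclear whether such kernels belong to any network. Table 1 of [1] lists the activation of $K_G$ as "Unknown", and the finite-width experiment there substitutes a fitted leaky ReLU. On the unit sphere there is no difficulty, since $e^{t-1}$ generates $K_G$. Off the sphere, the activation would have to produce the same smooth angular profile at every radius.

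In this work, we allow any depth and any activations, and ask how close the resulting kernel can be. Our contributions are the following.

- **Construction.** Homogeneous dual kernels are limits of true NNGP kernels, with error $O(\log^2L/L)$. The rescaled NTKs of the same networks converge to the formal NTK of [1] (Theorem 1).
- **Lower bound.** If the Taylor coefficients decay exponentially, no choice of activations improves on $1/L$ by more than logarithmic factors (Theorem 2).
- **Normalized Gaussian.** For $K_G$ we determine the power of the logarithm as well (Theorem 3).
- **Normalization layers.** For RMS normalization we determine the optimal constant and an optimal activation (Theorem 4).

**Table 1.** Least uniform error of a depth-$L$ NNGP kernel.

| Target | Unit sphere [3] | Shell $1\le\lVert x\rVert_2\le R$ (this work) |
|---|---|---|
| Smooth homogeneous kernels | $0$ | $L^{-1}(\log L)^{O(1)}$ |
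| Normalized Gaussian | $0$ | $L^{-1}(\log L)^{-3+o(1)}$ |
| RMS normalization | $0$ | $(1+o(1))\log^2L/(24L)$ |

### 1.1 Related Work

Daniely et al. [3] showed that every dot-product kernel with nonnegative Taylor coefficients is a dual kernel on the sphere. Simon et al. [4] proved the analogue for the NTK, and concluded that depth adds no kernels on normalized data. Haas et al. [5] wrote down exponential and sinusoidal activations for Gaussian kernels on the sphere. The effect of depth and activation on the associated function spaces is studied in [6, 7]. We know of no earlier bounds, upper or lower, for the problem considered here.

We use the length and correlation maps of Poole et al. [10]. Stacks of nearly linear activations come from the work on kernel shaping [11, 12, 13]. The reading of composed kernels as branching processes is due to Liang and Tran-Bach [14].

Replacing normalization [15] by pointwise maps is the idea behind self-normalizing networks [16] and Dynamic Tanh [17]. Ni et al. [18] compare normalized and unnormalized networks with freely chosen weights, whereas our weights are random.

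## 2 Preliminaries

**Notations.** Fix $d\ge2$ and $R>1$. Implied constants may depend on $R$ and on the target kernel, but not on $d$ or on the network. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R,\mathcal N(0,1))$, and $\|\cdot\|_\infty$ is the maximum on $[-1,1]$. Let $(D_af)(t)=f(at)$. For $0<a\le1$, comparing Gaussian densities gives $\|D_a\|\le a^{-1/2}$, and $D_af$ is continuous in $a$.

A *profile* is a power series $F(c)=\sum_jb_jc^j$ with $b_j\ge0$ and $\sum_jb_j=1$. Its tails are $\tau_q(F)=\sum_{j>q}b_j$.

**Hermite polynomials.** Let $e_j=h_j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and let $\hat f_j=\langle f,e_j\rangle$. A unit vector $f$ has profile $\kappa_f(c)=\sum_j\hat f_j^2c^j$ and *nonlinearity* $\nu(f)=1-\hat f_1^2$. We have $e_j'=\sqrt j\,e_{j-1}$, $te_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$ and $e_{2i}(0)^2=\binom{2i}{i}4^{-i}$. Hence every polynomial $p$ of degree at most $q$, where $q\ge1$, satisfies

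$$\|p'\|\le\sqrt q\,\|p\|,\qquad\|tp\|\le2\sqrt{q+1}\,\|p\|,\qquad|p(0)|\le2q^{1/4}\|p\|.\tag{1}$$

**Infinite width neural kernels.** An *activation* is any function that is square integrable under every centered Gaussian. A depth-$L$ network is a list of activations $\sigma_1,\dots,\sigma_L$. Its kernels start from $K^{(0)}=\Theta^{(0)}=\langle x,y\rangle$ and obey

$$K^{(\ell)}=\mathbb E[\sigma_\ell(u)\sigma_\ell(v)],\qquad\Theta^{(\ell)}=\Theta^{(\ell-1)}\,\mathbb E[\sigma_\ell'(u)\sigma_\ell'(v)]+K^{(\ell)}.$$

Here $(u,v)$ is a centered Gaussian pair whose covariance is $K^{(\ell-1)}$ evaluated on $x,y$. Derivatives are required only when we discuss $\Theta$.

We describe a pair of inputs by their norms $a,b$ and correlation $c$, so that the kernel value is $abc$. By Hermite orthogonality [3], a layer $\sigma$ acts as

$$(a,b,c)\mapsto\Big(\|D_a\sigma\|,\ \|D_b\sigma\|,\ \sum_j\hat f_j\hat g_jc^j\Big),\qquad f=\frac{D_a\sigma}{\|D_a\sigma\|},\quad g=\frac{D_b\sigma}{\|D_b\sigma\|}.\tag{2}$$

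**Definition 1 (Targets and least error).** For a profile $\kappa$ and $\gamma\in[0,1]$, let

$$K_{\gamma,\kappa}(x,y)=(\|x\|_2\|y\|_2)^\gamma\,\kappa\Big(\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}\Big).$$

For any kernel $K$, let

$$\mathcal E_L(K)=\inf_{\sigma_1,\dots,\sigma_L}\ \sup_{1\le\|x\|_2,\|y\|_2\le R}\big|K^{(L)}(x,y)-K(x,y)\big|.$$

The case $\gamma=1$ gives the homogeneous dual kernels of [1], normalized so that $\kappa(1)=1$. The case $\gamma=0$, $\kappa(c)=c$ is the kernel $K_N$ of the normalization layer $x\mapsto x/\|x\|_2$.

Appending identity layers shows that $\mathcal E_L$ is nonincreasing in $L$. The activation $t+\beta$ adds $\beta^2$ to the kernel, so networks with biases are included at depth $2L+1$. Appendix A.3 treats networks with a single shared activation.

## 3 Homogeneous Dual Kernels as Deep Limits

### 3.1 Upper Bound

An activation at distance $\rho$ from linear can change norms by order $\rho$ while changing correlations only by order $\rho^2$. Many such layers can therefore squeeze the shell onto a very thin one with little angular distortion. We apply the activation designed for the sphere there, and then restore the norms.

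**Theorem 1.** *Let $\kappa$ be a nonconstant profile with $\kappa'(1)<\infty$, and let $\gamma\in[0,1]$. Then $\mathcal E_L(K_{\gamma,\kappa})=O(\log^2L/L)$. If moreover $\gamma=1$, $\kappa''(1)<\infty$ and $L$ is odd, the same network satisfies, uniformly on the shell,*

$$\frac2{L+1}\Theta^{(L)}(x,y)=\|x\|_2\|y\|_2\big(\kappa(c)+c\kappa'(c)\big)+O\Big(\frac{\log^2L}L\Big),\qquad c=\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}.$$

Appendix A.1 contains the proof. The limit is the depth-one NTK that [1] assigns to $\kappa$ by differentiating the dual kernel.

### 3.2 Lower Bound

**Theorem 2.** *Let $\kappa$ be a nonconstant profile with radius of convergence greater than $1$, and let $\gamma\in[0,1]$. Suppose that $K_{\gamma,\kappa}$ is not the linear kernel $\langle x,y\rangle$. Then for all sufficiently large $L$,*

$$\mathcal E_L(K_{\gamma,\kappa})\ge\frac1{L\log^3L\,(\log\log L)^2}.$$

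*In particular, $\mathcal E_L(K_{\gamma,\kappa})>0$ for every $L$.*

Some smoothness assumption is needed, because one layer generates the ReLU kernel.

The proof, in Appendix B, follows two defects through the network. One is the angle between the features of $x$ and $Rx$, and the other is the mass of the profile on high degrees. Both are small at the output, and later layers cannot erase them. A layer that adds little to either defect is close to a monomial, and only boundedly many layers can be close to a nonlinear monomial. The remaining layers pay for each change in the ratio of norms with a defect quadratic in that change. Spreading a fixed change over $L$ layers therefore costs about $1/L$.

## 4 Sharp Rates

### 4.1 Normalized Gaussian

The factor $\log^3L$ in Theorem 2 cannot be replaced by a smaller power. The Taylor coefficients of $e^{c-1}$ are strictly positive, so the low-order ones can be adjusted to cancel most of the distortion caused by the other layers.

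**Theorem 3.** *For all sufficiently large $L$,*

$$\frac1{L\log^3L\,(\log\log L)^2}\le\mathcal E_L(K_G)\le O\Big(\frac{(\log\log L)^5}{L\log^3L}\Big).$$

We prove this in Appendix A.2. Equivalently, the depth needed to generate $K_G$ within error $\varepsilon$ is $\varepsilon^{-1}(\log\frac1\varepsilon)^{-3+o(1)}$.

### 4.2 Normalization Layers

The profile of $K_N$ has no spare coefficients, and this kernel turns out to be harder than $K_G$.

**Theorem 4.** *As $L\to\infty$,*

$$\mathcal E_L(K_N)=\frac{\log^2L}{24L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big).$$

*This asymptotic error is attained by a network whose activations are all multiples of one function $\tanh(\beta t)$, where $\beta^2\sim\log L/(2L)$.*

The proof is in Appendix C. In this model, the scaled tanh of [17] is thus an asymptotically optimal pointwise substitute for normalization. Even so, it needs $(1+o(1))\log^2(1/\varepsilon)/(24\varepsilon)$ layers to replace one normalization layer within error $\varepsilon$.

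## 5 Discussion

Smooth homogeneous dual kernels, which are the cheapest to sketch by the method of [1], arise from fully-connected networks only in the limit of infinite depth. Not every rotation-invariant kernel is such a limit. Appendix C shows that $K_N(x,y)\exp(-(\|x\|_2-\|y\|_2)^2)$ stays at a positive distance from the NNGP kernels of all depths.

Our results are asymptotic in $L$ for fixed $R$. The lower bounds concern NNGP kernels of fully-connected networks. We do not prove them for the NTK or for residual architectures. Theorem 3 leaves a gap of a power of $\log\log L$.

## References

[1] I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, A. Karbasi. Fast neural kernel embeddings for general activations. arXiv:2209.04121, 2022.

[2] V. Shankar et al. Neural kernels without tangents. ICML, 2020.

[3] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

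[4] J. B. Simon, S. Anand, M. R. DeWeese. Reverse engineering the neural tangent kernel. ICML, 2022.

[5] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[6] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[7] D. Holzmüller, M. Schölpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.

[8] J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

[9] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[10] B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[11] J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

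[12] G. Zhang, A. Botev, J. Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. ICLR, 2022.

[13] M. B. Li, M. Nica, D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.

[14] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.

[15] B. Zhang, R. Sennrich. Root mean square layer normalization. NeurIPS, 2019.

[16] G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter. Self-normalizing neural networks. NeurIPS, 2017.

[17] J. Zhu, X. Chen, K. He, Y. LeCun, Z. Liu. Transformers without normalization. CVPR, 2025.

[18] Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Activation-adjacent layer normalization: effects on approximation power. arXiv:2610.21527, 2026.

[19] S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. Foundations and Trends in Theoretical Computer Science, 2014.

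[20] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

## A Constructions

### A.1 Proof of Theorem 1

Let $\pi_\rho$ be $\operatorname{sgn}(t)|t|^{e^\rho}$, scaled to unit norm. The *power block* $\mathsf P_n(T)$ consists of $n$ layers $\pi_{T/n}$.

**Lemma 1 (Power block).** *There is a function $\psi(c)=\sum_{j\ge3}v_j(c^j-c)$, with $0\le v_j=O(j^{-5/2})$, such that the following holds. If $|T|\ge1$ and $\delta=T^2/n$ is small enough, then $\mathsf P_n(T)$ multiplies $\log a$ and $\log b$ by $e^T$ and maps $c$ to $c+\delta\psi(c)+O(\delta^2)$. The correlation map of each layer has derivative $1+O(\delta/n)$.*

*Proof.* Put $\rho=T/n$. Since $D_a\pi_\rho=a^{e^\rho}\pi_\rho$, the claim about norms holds, and each layer applies $\kappa_{\pi_\rho}$ to $c$. In $L^2$ we have $\pi_\rho=t+\rho w+O(\rho^2)$, where $w$ is $t\log|t|$ minus a multiple of $t$. As $\pi_\rho$ is odd, setting $v_j=\hat w_j^2$ gives

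$$\kappa_{\pi_\rho}(c)-c=\sum_{j\ge3}\langle\pi_\rho,e_j\rangle^2(c^j-c)=\rho^2\psi(c)+O(|\rho|^3).$$

The Hermite recurrences give the general identity

$$\langle tw',e_j\rangle=j\hat w_j+\sqrt{(j+1)(j+2)}\,\hat w_{j+2}.\tag{3}$$

Since $tw'-w=t$, for $j\ge3$ we obtain

$$v_{j+2}=\frac{(j-1)^2}{(j+1)(j+2)}v_j=\big(1-5/j+O(j^{-2})\big)v_j.$$

Hence $v_j=O(j^{-5/2})$, and $\psi$ is Lipschitz. The correlation moves by $O(\delta)$ in total, and $n|\rho|^3\le\delta^2$. Summing the $n$ increments proves the claim about $c$. Finally,

$$\|\kappa_{\pi_\rho}'-1\|_\infty\le2\sum_{j\ge3}(j-1)\langle\pi_\rho,e_j\rangle^2=2(\|\pi_\rho'\|^2-1)=2\Big(\frac{e^{2\rho}}{2e^\rho-1}-1\Big)=O(\rho^2).\qquad\square$$

**Lemma 2 (Middle layer).** *Let $\tilde\kappa=\sum_{j\le L}b_jc^j$ be a profile. Put $p=\sum_j\sqrt{b_j}\,e_j$ and*

$$\alpha=\sum_j\Big(jb_j+\sqrt{(j+1)(j+2)b_jb_{j+2}}\Big)\in\big[\tilde\kappa'(1),\,2\tilde\kappa'(1)+1\big].$$

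*If $\log a,\log b=O(L^{-4})$, the layer $p$ multiplies each of them by $\alpha+O(L^{-2})$. It maps $c$ to $\tilde\kappa(c)+O(L^{-3})$, with derivative $\tilde\kappa'(c)+O(L^{-2})$.*

*Proof.* The range of $\alpha$ follows from the AM–GM inequality. On polynomials of degree at most $L$, the operator $G=t\frac d{dt}$ has norm at most $2L$ by (1), and $D_{e^s}=e^{sG}$. So $D_{e^s}p=p+sGp+O(L^2s^2)$. By (3), $\langle p,Gp\rangle=\alpha$, and hence $\log\|D_{e^s}p\|=\alpha s+O(L^2s^2)$. In (2), both $f$ and $g$ equal $p+O(L^{-3})$. Therefore $\sum_j|\hat f_j\hat g_j-b_j|=O(L^{-3})$, which gives both claims about $c$. $\square$

**Proof of Theorem 1.** Let $\tilde\kappa$ be the degree-$L$ truncation of $\kappa$, divided by its value at $1$. Then $\|\tilde\kappa-\kappa\|_\infty=O(1/L)$ and $\alpha=\Theta(1)$. Put $n=\lfloor(L-1)/2\rfloor$ and $T=4\log L$, and use the network

$$\mathsf P_n(-T),\qquad p,\qquad\mathsf P_n\big(T+\log(\gamma/\alpha)\big).$$

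Omit the last block if $\gamma=0$. By Lemmas 1 and 2, the output norms are $a^\gamma+O(L^{-2})$ and $b^\gamma+O(L^{-2})$. The output correlation is $\kappa(c)+O(\log^2L/L)$. This proves the first claim.

For the NTK, let $(a_\ell,b_\ell,c_\ell)$ be the state after layer $\ell$, and let $\dot c_\ell$ be the derivative of the correlation map of that layer at $c_{\ell-1}$. Expanding $f'$ and $g'$ in the Hermite basis gives $\mathbb E[\sigma_\ell'(u)\sigma_\ell'(v)]=\dot c_\ell\,a_\ell b_\ell/(a_{\ell-1}b_{\ell-1})$. Hence

$$\Theta^{(L)}=a_Lb_L\sum_{h=0}^Lc_h\prod_{\ell>h}\dot c_\ell.$$

Since $\kappa''(1)<\infty$, the function $\kappa'$ is Lipschitz and $\|\tilde\kappa'-\kappa'\|_\infty=O(1/L)$. Up to $O(\log^2L/L)$, each of the first $n+1$ terms therefore equals $c\kappa'(c)$, and each of the last $n+1$ equals $\kappa(c)$. $\square$

### A.2 Proof of Theorem 3

We need a second block, whose distortion is a polynomial. Let $\chi_\theta$ be $\tanh(\sqrt{-3\theta}\,t)$ for $\theta<0$ and $t+\theta t^3$ for $\theta\ge0$, scaled to unit norm. Write $u(a)=1-a^{-2}$.

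**Lemma 3 (Smooth block).** *Let $|T|\ge1$, and let $\delta=T^2/n$ be small enough. There is $\theta=T/(6n)+O(T^2/n^2)$ such that the block $\mathsf S_n(T)$ of $n$ layers $\chi_\theta$ has the following property. Suppose that $a,b\ge1$, and that $u(a),u(b),e^Tu(a),e^Tu(b)$ are all at most some $U\le1-R^{-2}$. Then the block multiplies each of $u(a),u(b)$ by $e^T(1+O(\delta U/|T|))$, and maps $c$ to*

$$c+\frac\delta6(c^3-c)+O\big(\delta U/|T|+\delta^2\big).$$

*Proof.* First consider one layer, with $a,b\in[1,2R]$. Up to a positive factor, the activation is $\chi=t+\theta t^3+O(\theta^2|t|^5)$. With $s=a^2$,

$$\|D_a\chi\|^2/s=1+6\theta s+\theta^2W(s).$$

Here $sW(s)$ is the $\mathcal N(0,s)$ average of a function bounded by a fixed polynomial. Differentiating the Gaussian density shows that $W,W',W''$ are bounded uniformly in small $\theta$. The normalized layer thus maps $s$ to

$$s\big[1+\omega(s-1)+O(\theta^2(s-1)^2)\big],$$

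where $\omega=6\theta+O(\theta^2)$ is continuous in $\theta$. Choose $\theta$ so that $1+\omega=e^\rho$, where $\rho=T/n$. Then the layer maps $u$ to $u\exp(\rho+O(\rho^2u))$.

In (2) we have $f=e_1+\sqrt6\,\theta a^2e_3+O(\theta^2)$, and similarly for $g$. The new correlation is therefore

$$c\Big(1-\frac{\|f-g\|^2}2\Big)+\sum_{j\ge3}\hat f_j\hat g_j(c^j-c)=c+\frac{\rho^2}6(c^3-c)+O\big(\rho^2(u(a)+u(b))+|\rho|^3\big).$$

By induction, $u_\ell=u_0e^{\ell\rho+O(\delta)}$ after $\ell$ layers, so the norms stay in $[1,2R]$. A geometric sum gives $\rho^2\sum_\ell u_\ell=O(U|\rho|)=O(\delta U/|T|)$. Summing the one-layer estimates completes the proof. $\square$

We also use two facts from approximation theory. First, for all $j,k\ge1$, some polynomial of degree at most $k$ is within $2e^{-k^2/(2j)}$ of $c^j$ on $[-1,1]$ [19]. Second, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $7^k$ on the complex disc $|z|\le3$ (Bernstein's growth inequality [20]).

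**Proof of Theorem 3.** The lower bound is Theorem 2. For the upper bound, let $\kappa(c)=e^{c-1}$ and

$$n=\Big\lfloor\frac{L-1}4\Big\rfloor,\qquad T_1=4\log\log L,\qquad T_2=4\log L,\qquad\xi=\frac1{L\log^3L}.$$

Our network is

$$\mathsf P_n(-T_1),\quad\mathsf S_n(-T_2),\quad p,\quad\mathsf S_n(T_2-\log\alpha),\quad\mathsf P_n(T_1),$$

where $p$ and $\alpha$ come from a profile $\tilde\kappa$ that we now choose.

*The middle profile.* Define

$$\Psi_{\rm in}=\frac{T_1^2}n\psi+\frac{T_2^2}{6n}(c^3-c),\qquad\Psi_{\rm out}=\frac{T_1^2}n\psi+\frac{(T_2-\log2)^2}{6n}(c^3-c).$$

The first-order error to be cancelled is $\Delta=\kappa'\Psi_{\rm in}+\Psi_{\rm out}\circ\kappa$. Note that $\Delta(1)=0$.

By the first fact, some polynomial $\psi_k$ of degree at most $k$ satisfies

$$\|\psi-\psi_k\|_\infty=O\Big(\sum_jj^{-5/2}e^{-k^2/(2j)}\Big)=O(k^{-3}).$$

Replacing $\psi$ by $\psi_k$ in $\Delta$ gives an entire function $\sum_j\Delta_jc^j$. Since $|\kappa|\le e$ on $|c|\le2$, the second fact and Cauchy's estimate give $\Delta_j=O(2^{-j}7^k\log^2L/L)$. Take $k=\lfloor\log L/(16\log\log L)\rfloor$. Then $\sum_{j>4k}|\Delta_j|=O(\xi)$. Also $j!\,|\Delta_j|=O(L^{-1/2})$ for $j\le4k$, because $(4k)!\le L^{1/4}$ and $7^k=L^{o(1)}$.

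Let $\tilde\kappa$ be the polynomial

$$\sum_{j\le L}\frac{c^j}{e\,j!}-\sum_{j\le4k}\Delta_jc^j,$$

divided by its value at $1$. Its coefficients are $(1+O(L^{-1/2}))/(e\,j!)$, so it is a profile. Moreover $\alpha=2+O(L^{-1/2})$, $\|\tilde\kappa'-\kappa'\|_\infty=O(L^{-1/2})$ and $\|\tilde\kappa''\|_\infty=O(1)$. By construction,

$$\|\tilde\kappa+\Delta-\kappa\|_\infty=O\big(\xi+T_1^2n^{-1}k^{-3}\big)=O\big(\xi(\log\log L)^5\big).\tag{4}$$

*Norms.* After the first block, $0\le u=O(\log^{-4}L)$. Lemma 3 applies to the smooth blocks with $U=O(\log^{-4}L)$, so all its error terms are $O(\xi)$. The middle layer receives $u=O(L^{-4})$ and multiplies it by $\alpha(1+O(L^{-2}))$. The three inner parts together thus multiply $u$, and hence $\log a$, by $1+O(\xi)$. The output norms are $a+O(\xi)$ and $b+O(\xi)$.

*Correlation.* The middle layer receives $c+\Psi_{\rm in}(c)+O(\xi)$. It returns $\tilde\kappa(c)+\kappa'(c)\Psi_{\rm in}(c)+O(\xi)$. Since $\psi$ is Lipschitz and $\alpha=2+O(L^{-1/2})$, the last two blocks add $\Psi_{\rm out}(\kappa(c))+O(\xi)$. The output correlation is therefore $\tilde\kappa+\Delta+O(\xi)$, and (4) finishes the proof. $\square$

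### A.3 One Shared Activation

Our lower bounds cover networks with a single activation, as in [1]. The upper bounds do too, if the output may be rescaled. By continuity of (2), we can make each $\sigma_\ell$ bounded and zero near the origin at an arbitrarily small cost. Put $\sigma(t)=\sum_is^i\sigma_i(t/s^{i-1})$. In $s^{-\ell}\sigma(s^{\ell-1}t)$, the terms with $i>\ell$ are $O(s)$. The terms with $i<\ell$ are $O(s^{-L})$ and are supported on $|t|=\Omega(1/s)$. As $s\to0$, this function therefore tends to $\sigma_\ell$ in every Gaussian $L^2$ norm. Hence $s^{-2L}$ times the depth-$L$ NNGP kernel of $\sigma$ tends uniformly on the shell to $K^{(L)}$.

## B Proof of Theorem 2

Let $A_\ell(a)$ be the norm after $\ell$ layers of an input of norm $a$. If some $A_\ell(a)$ vanishes, the output kernel is constant on the sphere of radius $a$. We may therefore assume that these norms are positive.

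Let $f_\ell$ and $g_\ell$ be the unit vectors in (2) at layer $\ell$, for inputs of norms $R$ and $1$ respectively. We track three quantities:

- the ratio of norms $\lambda_\ell=A_\ell(1)/A_\ell(R)$;
- the profile $F_\ell=\kappa_{f_\ell}\circ\dots\circ\kappa_{f_1}$ on the outer sphere, with $F_0(c)=c$;
- the correlation $r_\ell$ of $x$ and $Rx$ for a unit vector $x$, with $r_0=1$.

By definition,

$$D_{\lambda_{\ell-1}}f_\ell=\lambda_\ell g_\ell.\tag{5}$$

### B.1 Auxiliary Lemmas

**Lemma 4 (Small tails).** *Let $\kappa$ be as in Theorem 2. There is $q=O(\log^2L\,\log\log\log L)$ such that every profile $F$ satisfies*

$$\tau_q(F)=O\big((\|F-\kappa\|_\infty+L^{-2})\log\log L\big).$$

*Proof.* Choose $k=\Theta(\log L)$ with $\tau_{k-1}(\kappa)\le L^{-2}$. Let $\mathcal I$ denote polynomial interpolation at the Chebyshev nodes $x_i=\cos^2\frac{(2i-1)\pi}{4k}$, $1\le i\le k$. Its norm on $C[0,1]$ is at most $1+\frac2\pi\log k$ [20]. So the functional $\Lambda F=F(1)-(\mathcal IF)(1)$ has norm at most $H=2+\log k$.

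We have $\Lambda c^j=0$ for $j<k$. The interpolation remainder formula gives $\Lambda c^j\ge0$ for all $j$. Also

$$\Lambda c^j\ge1-Hx_1^j\ge1-He^{-j\pi^2/(16k^2)}\ge\tfrac12\qquad\text{for }j>q:=\lceil2k^2\log(2H)\rceil.$$

Thus $\frac12\tau_q(F)\le\Lambda F\le H\|F-\kappa\|_\infty+HL^{-2}$. $\square$

**Lemma 5 (Defects persist and accumulate).** *Let $z_\ell=\max(\hat f_{\ell,0}^2,\hat g_{\ell,0}^2)$, and let $s_\ell\in\{\pm1\}$ be the sign of $r_\ell$.*

*(a) If $F_L(0)<1$, then for all $\ell$ and all $i\ge0$,*

$$\frac{\tau_i(F_\ell)}{1-F_\ell(0)}\le\frac{\tau_i(F_L)}{1-F_L(0)},\qquad\min\Big\{1,\frac{1-r_\ell^2}{1-F_\ell(0)}\Big\}\le\frac{1-r_L^2}{1-F_L(0)}.$$

*(b) If $r_{\ell-1}\ge\frac12$, then*

$$1-|r_\ell|\ge(1-z_\ell)(1-r_{\ell-1})+\tfrac18\|f_\ell-s_\ell g_\ell\|^2.$$

*(c) If $B,i\ge1$ are integers and $1-F_{\ell-1}(0)\ge8/B$, then*

$$\tau_i(F_\ell)\ge\big(1-\hat f_{\ell,0}^2-\tau_{Bi}(\kappa_{f_\ell})\big)\tau_i(F_{\ell-1})+\tfrac34\tau_{Bi}(\kappa_{f_\ell}).$$

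*Proof.* For profiles $P$ and $F$, the composition $P\circ F$ is the generating function of $Z_1+\dots+Z_N$. Here $N$ has generating function $P$, each $Z_j$ has generating function $F$, and all are independent.

(a) Write $F_L=P\circ F_\ell$, where $P$ composes the profiles of the later layers. Given that the sum is nonzero, its first nonzero term has the law of $Z_1$ conditioned on $Z_1\ge1$. This proves the first inequality.

Cauchy–Schwarz in (2) gives $r_\ell^2\le\kappa_{f_\ell}(r_{\ell-1}^2)$ at every layer, so $r_L^2\le P(r_\ell^2)$. The function $t\mapsto1-P(1-t)$ is concave and nondecreasing on $[0,1]$. It vanishes at $0$ and equals $1-F_L(0)$ at $1-F_\ell(0)$. This proves the second inequality.

(b) Write $r=r_{\ell-1}$, $f=f_\ell$ and $g=s_\ell g_\ell$. Then

$$1-|r_\ell|=\sum_j\Big[\tfrac12(\hat f_j-\hat g_j)^2r^j+\tfrac12(\hat f_j^2+\hat g_j^2)(1-r^j)\Big].$$

For $j\ge1$, split $1-r^j=(1-r)+(r-r^j)$ and use $\hat f_j^2+\hat g_j^2\ge\frac12(\hat f_j-\hat g_j)^2$. The $j$-th term is then at least $\frac r4(\hat f_j-\hat g_j)^2+\frac12(\hat f_j^2+\hat g_j^2)(1-r)$. The term $j=0$ is $\frac12(\hat f_0-\hat g_0)^2$. Sum over $j$.

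(c) Take $P=\kappa_{f_\ell}$ and $F=F_{\ell-1}$. If $1\le N\le Bi$, the sum exceeds $i$ with probability at least $\tau_i(F)$. If $N>Bi$, the number of nonzero terms is binomial with mean at least $8i$. By Chebyshev's inequality, it exceeds $i$ with probability at least $\frac34$. $\square$

**Lemma 6 (Rigidity).** *Fix $\lambda\in(0,1)$ and let $I=[\lambda^{1.1},\lambda^{0.9}]$. Suppose that $D_\beta f=\mu g$, where $f,g$ are unit vectors and $\beta,\mu\in I$. For $q\ge2$, put $\zeta=(\|f-g\|^2+\tau_q(\kappa_f))^{1/2}$. Then $\nu(f)=O(q^4\zeta^2)$. If $q^2\zeta$ is small enough, then also $|\mu-\beta|=O(q^{3/4}\zeta)$. The constants depend only on $\lambda$.*

*Proof.* Let $p$ be the Hermite truncation of $f$ at degree $q$. The polynomial

$$w=(D_\beta-\mu)p=\mu(g-f)-(D_\beta-\mu)(f-p)$$

has norm $O(\zeta)$. Write $p=p_0+p_1t+\tilde p$ and $w=w_0+w_1t+\tilde w$, where $\tilde p$ and $\tilde w$ are divisible by $t^2$. By (1),

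$$(1-\mu)p_0=w_0=O(q^{1/4}\zeta),\qquad(\beta-\mu)p_1=w_1=O(q^{3/4}\zeta).\tag{6}$$

Since $\beta^{3/2}/\mu\le\lambda^{1/4}<1$, comparing coefficients gives $\tilde p=-\sum_{n\ge0}\mu^{-n-1}D_{\beta^n}\tilde w$.

For $0<\eta\le1$, Taylor's formula reads $\tilde w(\eta t)=\eta^2t^2\int_0^1(1-s)w''(s\eta t)\,ds$. Together with (1) and $\|D_{s\eta}\|\le(s\eta)^{-1/2}$, it yields $\|D_\eta\tilde w\|\le8\eta^{3/2}q^2\|w\|$. Summing the series gives $\|\tilde p\|=O(q^2\zeta)$.

Therefore $\|f-p_1t\|=O(q^2\zeta)$, which proves the first claim. When this distance is at most $\frac12$, we have $|p_1|\ge\frac12$, and (6) proves the second. $\square$

### B.2 Completing the Proof

Suppose that for infinitely many $L$, some depth-$L$ network has error at most $\varepsilon=1/(L\log^3L(\log\log L)^2)$. Limits below are taken along this sequence, and we pass to subsequences freely. The quantities $\|F_L-\kappa\|_\infty$, $1-r_L$ and $|\lambda_L-R^{-\gamma}|$ are all $O(\varepsilon)$.

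Take $q$ from Lemma 4 and put $\varepsilon'=\varepsilon\log\log L$. Then

$$q^4\varepsilon'\to0,\qquad q^{3/2}L\varepsilon'\to0.\tag{7}$$

Since $\kappa(0)<1$, Lemmas 4 and 5(a) give, uniformly in $\ell$,

$$\tau_q(F_\ell)=O(\varepsilon'),\qquad1-r_\ell^2=O(\varepsilon)\,(1-F_\ell(0)).\tag{8}$$

**Step 1: monomial layers.** Let $M_j$ be the profile of $t^j/\|t^j\|$. For $j\ge2$ we have $M_j'(1)=j^2/(2j-1)\ge\frac43$. Say that a tuple $(j_1,\dots,j_k)$ of integers at least $2$ *occurs* if, along some subsequence, there are indices $m=m(L)$ with

$$\|F_m-Q\|_\infty\to0,\qquad\lambda_m\to\lambda,\qquad r_m\to1,\tag{9}$$

where $Q=M_{j_k}\circ\dots\circ M_{j_1}$ and $\lambda=R^{-j_1\cdots j_k}$. The empty tuple occurs, with $m=0$.

If profiles converge uniformly to a profile, then each coefficient converges, and so does each tail. For a tuple that occurs, Lemma 5(a) therefore gives $\tau_i(Q)\le\tau_i(\kappa)/(1-\kappa(0))$. Summing over $i\ge0$,

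$$(4/3)^k\le Q'(1)\le\frac{\kappa'(1)}{1-\kappa(0)}.$$

So there is a longest tuple that occurs. Fix one, along with its subsequence and its indices $m$. Fix an integer $B\ge16/(1-Q(0))$, and let $I=[\lambda^{1.1},\lambda^{0.9}]$.

**Step 2: the following layers have a negligible effect.** Call an index $\ell$ *good* if

$$\lambda_\ell\in I,\qquad r_\ell\ge\tfrac12,\qquad1-F_\ell(0)\ge8/B.$$

For large $L$, the index $m$ is good. Let $m'\le L$ be maximal such that $m,\dots,m'$ are all good. Put

$$\Phi_\ell=1-r_\ell+\tau_q(F_\ell),\qquad\zeta_\ell^2=\|f_\ell-g_\ell\|^2+\tau_{Bq}(\kappa_{f_\ell}).$$

By (8), $\Phi_\ell=O(\varepsilon')$ at good indices. For $m<\ell\le m'$, parts (b) and (c) of Lemma 5 give

$$\Phi_\ell\ge(1-z_\ell)\Phi_{\ell-1}+\zeta_\ell^2/8.$$

By (5), Lemma 6 applies with degree $Bq$, and gives $z_\ell\le2\nu(f_\ell)+2\zeta_\ell^2=O(q^4\zeta_\ell^2)$. Thus $z_\ell\Phi_{\ell-1}\le\zeta_\ell^2/16$ for large $L$, by (7). Telescoping yields

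$$\sum_{m<\ell\le m'}\zeta_\ell^2\le16\Phi_{m'}=O(\varepsilon').$$

In particular $q^2\zeta_\ell\to0$ uniformly, so both conclusions of Lemma 6 hold. By Cauchy–Schwarz and (7),

$$|\lambda_{m'}-\lambda_m|=O\big(q^{3/4}\sqrt{L\varepsilon'}\big)\to0,\qquad\|F_{m'}-F_m\|_\infty\le2\sum_{m<\ell\le m'}\nu(f_\ell)=O(q^4\varepsilon')\to0.$$

Also $r_{m'}\to1$ by (8). So (9) holds with $m'$ in place of $m$.

If $m'=L$ infinitely often, then $Q=\kappa$ and $j_1\cdots j_k=\gamma\le1$. The tuple is then empty and the target is the linear kernel, which was excluded. We may therefore assume that $m'<L$.

**Step 3: the next layer tends to a monomial.** Let $\ell=m'+1$ and $f=f_\ell$. Let $\Pi$ be the projection orthogonal to the constants, and put $\eta=\|\Pi f\|$. Then $0<1-F_\ell(0)\le\eta^2$. Lemma 5 and (8) give

$$\|f-s_\ell g_\ell\|^2=O(\varepsilon\eta^2),\qquad\tau_{Bi}(\kappa_f)=O\big(\eta^2\tau_i(F_L)\big)\quad\text{for all }i\ge1.\tag{10}$$

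Since $\tau_i(F_L)\to\tau_i(\kappa)$ for each $i$, the unit vectors $\Pi f/\eta$ form a precompact sequence in $L^2$. Along a subsequence they tend to a unit vector $w$ of mean zero, whose Hermite coefficients decay exponentially.

Such a function is entire. Indeed, for some $\rho\in(0,1)$ the series $w_0=\sum_j\rho^{-j}\hat w_je_j$ lies in $L^2$. Then $w(t)=\mathbb E\,w_0(\rho t+\sqrt{1-\rho^2}\,Z)$ with $Z$ standard normal, and this Gaussian convolution extends holomorphically to all complex $t$.

By (5), $\lambda_\ell\le\lambda_{\ell-1}^{-1/2}$ is bounded. We may thus assume that $s_\ell\lambda_\ell\to\mu$ and $f\to f_*$. The unit vector $f_*$ is a constant plus a multiple of $w$, so it is entire. Equations (5) and (10) give

$$\|D_{\lambda_{\ell-1}}f-s_\ell\lambda_\ell f\|=o(\eta).$$

We pass to the limit twice: once directly, and once after applying $\Pi$ and dividing by $\eta$. Since dilations fix constants, we obtain

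$$D_\lambda f_*=\mu f_*,\qquad\Pi D_\lambda w=\mu w.$$

Comparing Taylor coefficients shows that $f_*$ is a multiple of some $t^j$, and that $\mu=\lambda^j>0$. Hence $s_\ell=1$ eventually, $r_\ell\to1$, $\lambda_\ell\to\lambda^j$, and $F_\ell\to M_j\circ Q$ uniformly. Each value of $j$ gives a contradiction.

- If $j=0$, then $\mu=1$ and $w(\lambda t)-w(t)$ is constant. So $w$ is constant, although it has mean zero and unit norm.
- If $j=1$, then $\ell$ is good for large $L$, contrary to the choice of $m'$.
- If $j\ge2$, then a longer tuple occurs.

This proves the bound for large $L$. Positivity for every $L$ follows because $\mathcal E_L$ is nonincreasing. $\square$

## C Proof of Theorem 4

**Lemma 7.** *Suppose that, on some sphere, the NNGP kernel of a network is within $\varepsilon$ of $K_N$, where $\varepsilon$ is below a small absolute constant. Let $f_\ell$ be the unit vectors in (2) for this sphere. Then, with absolute implied constants,*

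$$\sum_\ell\nu(f_\ell)=O(\varepsilon),\qquad\sum_\ell\hat f_{\ell,3}^2\le4\varepsilon+O(\varepsilon^2).$$

*Proof.* Define $F_\ell$ as before and write $F_L=\sum_jb_jc^j$. The kernel is $A^2F_L$, where $A^2\ge1-\varepsilon$. The functionals

$$\tfrac12\big(F(1)+F(-1)\big)\qquad\text{and}\qquad\tfrac12\big(F(1)-F(-1)\big)-F(\tfrac12)+F(-\tfrac12)$$

annihilate $F(c)=c$ and have norms $1$ and $3$. Therefore

$$\sum_{j\text{ even}}b_j\le\varepsilon/A^2,\qquad\sum_{j\text{ odd}}(1-2^{1-j})b_j\le3\varepsilon/A^2.$$

So $b_1=1-O(\varepsilon)$ and $b_3\le4\varepsilon+O(\varepsilon^2)$.

Write $F_L=P\circ F_\ell$ and $z=F_\ell(0)$. Since $jz^{j-1}(1-z)\le\frac12$ for $j\ge2$,

$$b_1=P'(z)F_\ell'(0)\le P'(z)(1-z)\le\max(1-z,\tfrac12).$$

Hence $F_\ell(0)\le\frac14$ for all $\ell$. On $[0,\frac14]$ we have $\kappa_f'\le1-\nu(f)/2$. The chain rule gives $b_1\le\exp(-\frac12\sum_\ell\nu(f_\ell))$, which proves the first claim. Keeping only the linear and cubic terms of each $\kappa_{f_\ell}$ shows that

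$$b_3\ge\prod_i(1-\nu(f_i))^3\sum_\ell\hat f_{\ell,3}^2.$$

This proves the second. $\square$

**Upper bound.** Apply Lemma 3 with $n=L$, $T=-\log L$ and $U=1-R^{-2}$, so that $\delta=\log^2L/L$. The activation is a multiple of $\tanh(\beta t)$ with $\beta^2=-3\theta\sim\log L/(2L)$. The output norms are $1+O(1/L)$. After we multiply the last activation by $\sqrt{1+\delta/24}$, the kernel equals

$$c+\frac\delta{24}(4c^3-3c)+O\Big(\frac{\log L}L\Big).$$

Since $|4c^3-3c|\le1$ on $[-1,1]$, the error is at most $\delta/24+O(\log L/L)$.

**Lower bound.** Take a network with error $\varepsilon\le\log^2L/L$. The function $a\mapsto\max_{0\le\ell\le L}|\log(A_\ell(a)/A_\ell(1))|$ is continuous. It vanishes at $1$ and is at least $\log R$ at $R$. For large $L$, it therefore equals $1/\log L$ at some $R'\in(1,R]$.

Use the notation of Appendix B with $R'$ in place of $R$, and put $y_\ell=|\log\lambda_\ell|$. Then $\max_\ell y_\ell=1/\log L$ and $y_L=O(\varepsilon)$.

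For $\lambda^2<2$, the functional $f\mapsto\langle D_\lambda f,e_1\rangle$ is bounded on $L^2$, and it vanishes on even functions. Gaussian integration by parts and the identity $\mathbb E\,h_{2i}(\lambda Z)=(2i-1)!!\,(\lambda^2-1)^i$ give

$$\langle D_\lambda e_{2i+1},e_1\rangle=\lambda\sqrt{\frac{(2i+1)!!}{(2i)!!}}\,(\lambda^2-1)^i.$$

The square root equals $\sqrt{3/2}$ for $i=1$, and is at most $\sqrt{2i+1}$ in general. Taking the inner product of (5) with $e_1$ thus gives

$$\Big|\frac{\lambda_\ell}{\lambda_{\ell-1}}\hat g_{\ell,1}-\hat f_{\ell,1}\Big|\le\rho_\ell\,y_{\ell-1},\qquad\rho_\ell:=\sqrt6\,|\hat f_{\ell,3}|+\frac{C\sqrt{\nu(f_\ell)}}{\log L},$$

for an absolute constant $C$. We have $|\hat f_{\ell,1}|=1-O(\nu(f_\ell))$, $|\hat g_{\ell,1}|=1-O(\nu(g_\ell))$ and $\rho_\ell^2=O(\nu(f_\ell))$. These errors are small by Lemma 7, so taking logarithms yields

$$y_\ell\ge(1-\rho_\ell)y_{\ell-1}-O\big(\nu(f_\ell)+\nu(g_\ell)\big).$$

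Iterate this from an index where $y_\ell=1/\log L$. Lemma 7, applied on both spheres, gives

$$\frac1{\log L}\prod_{\ell=1}^L(1-\rho_\ell)\le y_L+O(\varepsilon)=O\Big(\frac{\log^2L}L\Big).$$

Since $\sum_\ell\rho_\ell^2=O(\varepsilon)$, it follows that $\sum_\ell\rho_\ell\ge\log L-3\log\log L-O(1)$. On the other hand, Cauchy–Schwarz and Lemma 7 give $\sum_\ell\rho_\ell\le\sqrt{24L\varepsilon}+O(1)$. Comparing the two bounds proves the theorem. $\square$

**A kernel that no depth approaches.** Suppose that a network is within a small $\varepsilon$ of $K_N(x,y)\exp(-(\|x\|_2-\|y\|_2)^2)$ on the shell. Lemma 7 applies at radii $1$ and $R$. By (2),

$$|r_\ell|\ge|\hat f_{\ell,1}\hat g_{\ell,1}r_{\ell-1}|-\sqrt{\nu(f_\ell)\nu(g_\ell)}\ge|r_{\ell-1}|-2\big(\nu(f_\ell)+\nu(g_\ell)\big).$$

Hence $|r_L|\ge1-O(\varepsilon)$, whereas the target requires $r_L=e^{-(R-1)^2}+O(\varepsilon)$. So $\varepsilon$ is bounded below by a positive constant that does not depend on $L$.
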